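# The Cost of Not Knowing the Target Size in Multi-Way Decision Tree Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-way boosting algorithm of Mansour and McAllester must be told the size of the tree it is to build, whereas practical learners grow one tree and choose its size afterwards by pruning. We determine what this difference costs. Under the $\gamma$-weak tree-growth hypothesis, binary growth gives a single tree that can be pruned to any size $s$ with index $O(s^{-\beta})$, where $\beta=\log_2\frac1{1-\gamma}$. Suppose that a tree must keep the guarantee $O(s^{-\theta\beta})$ at all sizes, and must also contain, for every $k$, a pruning whose index matches that of the best multi-way tree with $k$ leaves. In the worst case the size of this pruning is polynomial in $k$ with optimal exponent $4$ when $0\le\theta\le1/2$, and with optimal exponent $1/(\theta(1-\theta))$ when $1/2\le\theta<1$. When $\theta=1$ the size is $\exp(\Theta(k^{\beta/(1+\beta)}))$. The upper bounds hold for every concave index function. The lower bounds use the index $2\sqrt{q(1-q)}$ and apply to all trees, however grown, where pruning means replacing subtrees by leaves.

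## 1 Introduction

Decision tree learners such as CART [1] and C4.5 [9] work in two phases. They first grow a tree that is too large, and they then prune it to a size that the data can support. The first phase does not know what size the second will choose. The grown tree therefore has to contain good prunings of many sizes at once.

For binary trees the boosting view of tree growth fits this practice well. Kearns and Mansour [6] showed that, under a weak learning assumption, greedy growth reduces an index function, and hence a bound on the training error, polynomially in the number of leaves. Their bound holds after every step, so one tree serves all sizes.

Mansour and McAllester [7] extended the theory to multi-way branches. They showed that a $k$-way branch can be used when its improvement is about $\ln k$ times the improvement guaranteed for a binary branch. To do so they gave up the two-phase scheme. Their algorithm receives a target size, and an acceptability condition forbids branches that are too wide for that target. Hatano [5] later simplified the analysis and removed the need to know the quality of the weak hypotheses. We ask whether the target size can be removed as well. We know of no earlier upper or lower bound on the cost of removing it.

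One can of course ignore all wide branches and keep the binary guarantee. The question is whether a single tree can keep the guarantee and also profit from wide branches. The difficulty is that a node carrying a $k$-way branch is useless until the pruning can afford $k$ more leaves. In the meantime the examples at that node wait, and no binary progress is made on them. We show that a boosting guarantee limits the number of nodes that can wait at the same time, and we work out the consequences of this limit.

Our polynomial bounds draw on online bidding, where geometrically increasing bids with ratio $r$ have competitive ratio $r^2/(r-1)$ and the best deterministic ratio is $4$. Chrobak, Kenyon, Noga and Young [3] used bidding to study nested solutions of the median problem, and Russell and Zilberstein [10] used doubling to free an algorithm from knowing its time budget. In a tree, sizes multiply along a path, so the ratio becomes an exponent. Different paths can also follow different schedules. This freedom does not improve the polynomial exponents, but it is what makes the full binary guarantee attainable.

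Informally, our main theorems say that the target size can be removed at a polynomial cost if some of the binary boosting rate is given up, and only at a stretched-exponential cost if none is. There are samples on which the algorithm of [7] reaches zero error with a target of $O(k^{1+\gamma})$ leaves, while any tree that keeps the full binary rate needs $\exp(k^{\Omega(1)})$ leaves to improve on that rate by even one percent.

## 2 Preliminaries

We use the setting of [7]. A sample is a finite multiset of pairs $\langle x,f(x)\rangle$, where $f:\mathcal X\to\{0,1\}$ is the target function, and $S$ is the training sample. Each branching function $h\in\mathcal H$ maps $\mathcal X$ to a finite set $R_h$ with $|R_h|\ge2$. A node labeled $h$ has one child for each element of $R_h$. All trees are finite and use functions from $\mathcal H$. We write $|T|$ for the number of leaves of $T$, and $T_h$ for the tree whose only internal node is labeled $h$. Logarithms are to base 2.

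An *index function* is a concave function $I$ on $[0,1]$ with $I(0)=I(1)=0$ and $\min(q,1-q)\le I(q)\le1$. Examples are the Gini index, the entropy, and the *square-root index* $2\sqrt{q(1-q)}$. Suppose that a fraction $\hat p_v$ of $S$ reaches the node $v$, and that a fraction $\hat q_v$ of these examples are positive. The *weight* and the *error mass* of $v$ are
$$w(v)=\hat p_vI(\hat q_v),\qquad m(v)=\hat p_v\min(\hat q_v,1-\hat q_v).$$
Both are zero if no example reaches $v$. Summing them over the leaves gives the index $I(T)$ and the training error $\hat\epsilon(T)$, and $\hat\epsilon(T)\le I(T)$. By concavity, dividing a set of examples into parts never increases the total weight or the total error mass.

To *graft* a tree $A$ onto $T$ is to attach a copy of $A$ at every leaf of $T$. The result has $|T||A|$ leaves. It partitions $S$ more finely than $A$ does, so its index is at most $I(A)$.

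A *pruning* of $T$ is obtained by turning some nodes into leaves and deleting their descendants. We do not allow operations that rearrange the tree, such as merging branches or raising subtrees. For real $s\ge1$ we let $I(T;s)$ and $\hat\epsilon(T;s)$ be the least index and the least training error of a pruning of $T$ with at most $s$ leaves.

## 3 The Weak Tree-Growth Hypothesis and Pruning

Fix $0<\gamma<1$ and put
$$\beta=\log\frac1{1-\gamma},\qquad \nu=\frac{\beta}{1+\beta}.$$

**Definition 1 ([7])** *The $\gamma$-weak tree-growth hypothesis holds if every sample from $\mathcal X$ has a binary branching function in $\mathcal H$ that divides it into two parts whose total weight is at most $1-\gamma$ times its own.*

A *round* splits every leaf by its best binary branching function. Under the hypothesis, a round doubles the size and multiplies the index by at most $2^{-\beta}$. This level-by-level argument is standard; see [2] for classification and [8] for regression. It gives a tree with $I(T;s)\le2^\beta s^{-\beta}$ for all $s\ge 1$, which suggests the following definition.

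**Definition 2** *Let $C\ge1$ and $0\le\theta\le1$. A tree $T$ is $(C,\theta)$-safe if $I(T;s)\le Cs^{-\theta\beta}$ for all $s\ge1$. It is $(C,\theta)$-error-safe if $\hat\epsilon(T;s)\le Cs^{-\theta\beta}$ for all $s\ge1$.*

Every safe tree is error-safe. Binary growth attains $\theta=1$. The bound $s^{-\gamma}$ proved in [7] corresponds to $\theta=\gamma/\beta$, which tends to $\ln2$ as $\gamma\to0$.

We will need the selection rule of [7]. Let $e(k)=\prod_{i=1}^{k-1}(1-\gamma/i)=\Theta(k^{-\gamma})$. Given the target size $s$ and the current tree $T$, a $k$-way function is acceptable if $k=2$ or $|T|<e(k)s\gamma/(2k)$. The algorithm expands the heaviest leaf, using the acceptable function that maximizes the index reduction divided by $(1-e(k))/\gamma$.

More generally, a *size-aware learner* is any rule that, given $S$ and an integer $s\ge1$, returns a tree $A_s$ with at most $s$ leaves. It may be the algorithm of [7], or an exhaustive search for the best such tree. By replacing $A_s$ with the best of $A_1,\dots,A_s$, we can assume that $I(A_s)$ is non-increasing in $s$.

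## 4 Statement of the Main Theorems

For $0\le\theta<1$ define
$$c(\theta)=\begin{cases}4&\text{if }\theta\le1/2,\\[2pt] \dfrac1{\theta(1-\theta)}&\text{if }\theta\ge1/2.\end{cases}$$
An *instance* is a choice of $\mathcal X$, $f$, $\mathcal H$ and $S$.

**Theorem 4.1** *Let $0\le\theta<1$.*

*(a) Assume the $\gamma$-weak tree-growth hypothesis for an index function $I$. For every sample and every size-aware learner there is a $(2^\beta,\theta)$-safe tree $T$ such that $I(T;2s^{c(\theta)})\le I(A_s)$ for all $s$.*

*(b) Let $I$ be the square-root index, $1\le c<c(\theta)$ and $C\ge1$. There is an instance satisfying the $\gamma$-weak tree-growth hypothesis on which, for every $(C,\theta)$-error-safe tree $T$, some $h\in\mathcal H$ has*
$$\hat\epsilon\big(T;\,C|R_h|^c\big)>C\,I(T_h).$$

Since $\hat\epsilon\le I$, part (b) holds whether quality is measured by the index or by the training error. The competitor that cannot be matched is a single branch.

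Every tree is $(1,0)$-safe, so the exponent $4$ is needed even when no boosting guarantee is required. For $\gamma\le1/2$, keeping the rate $s^{-\gamma}$ of [7] raises the optimal exponent to $\beta^2/(\gamma(\beta-\gamma))$, which tends to $4.70\ldots$ as $\gamma\to0$. As $\theta\to1$ the exponent diverges. The second theorem describes the limit.

**Theorem 4.2** *(a) There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Assume the $\gamma$-weak tree-growth hypothesis for an index function $I$. For every sample and every size-aware learner there is a $(C_\gamma,1)$-safe tree $T$ such that $I(T;2^{C_\gamma s^\nu})\le I(A_s)$ for all $s$.*

*(b) Let $I$ be the square-root index, $C\ge1$ and $0<\xi<1$. There is a constant $c_0>0$ such that, for every sufficiently large power of two $k$, some instance satisfying the $\gamma$-weak tree-growth hypothesis has the following properties.*

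1. *One $k$-way branch has index zero. The algorithm of [7] selects it at the root for every target size above $2k/(\gamma e(k))=\Theta(k^{1+\gamma})$.*
2. *Every $(C,1)$-safe tree has $I(T;s)\ge(1-\xi)s^{-\beta}$ for all $1\le s\le2^{c_0k^\nu}$.*
3. *Every $(C,1)$-error-safe tree has $\hat\epsilon(T;s)>0$ for all $1\le s\le2^{c_0\log^3k}$.*

Properties 1 and 2 show that the exponent $\nu$ in part (a) is optimal. Property 3 shows that the cost remains superpolynomial when the guarantee is required only of the training error. We do not claim that the cube in property 3 is optimal. The samples in the lower bounds are large, and we have not tried to minimize their size.

## 5 Proof of Theorem 4.1

We begin with part (a). A tree that is safe for $\theta=1/2$ is safe for smaller $\theta$, so assume $1/2\le\theta<1$. Consider the following procedure.

$T\leftarrow$ a single leaf; $\ L\leftarrow0$
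**WHILE** $I(T)>0$ **DO**
$\qquad L'\leftarrow\lfloor L/\theta\rfloor+1$; $\ k\leftarrow2^{L'-L}$
$\qquad$**IF** $I(A_k)\le2^{-\beta L'}$ **THEN** graft $A_k$ onto $T$
$\qquad$**ELSE** perform $L'-L$ rounds
$\qquad L\leftarrow L'$
**END-WHILE**

**Proof of Theorem 4.1(a):** By induction, each iteration ends with
$$|T|\le2^{L'},\qquad I(T)\le\min\big(I(A_k),\,2^{-\beta L'}\big).\tag{1}$$
A tree of nonzero index has an impure leaf, so its index is at least $1/|S|$. Hence the procedure stops. Every intermediate tree is a pruning of the final tree. The final tree has index zero, so it satisfies (1) for all later terms of the sequence of values $L'$.

For safety, let $2^L\le s<2^{L'}$. Then $L\ge\theta(L'-1)>\theta(\log s-1)$, and so $I(T;s)\le2^{-\beta L}\le2^\beta s^{-\theta\beta}$.

To match $A_s$, take the first iteration with $L'-L\ge\log s$. By (1), it is enough to show that $L'\le c(\theta)\log s+1$. In the initial iteration $L'=1$. In a later one, the preceding value $L''$ satisfies $L''<\theta L$ and $L-L''<\log s$. Thus $(1-\theta)L<\log s$, and $L'\le L/\theta+1<c(\theta)\log s+1$. $\square$

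We now describe the instances used for both lower bounds. Their binary attributes are noisy copies of the label, as is usual in lower bounds for boosting [4]. For the rest of this section $I$ is the square-root index.

Define $p\in(1/2,1)$ by $2\sqrt{p(1-p)}=1-\gamma$, and put $\kappa=\sqrt{p/(1-p)}$. An instance is specified by an integer $N$, a finite set $B$ of integers $b\ge2$, and rational numbers $\varepsilon_b\in[0,1/2)$. Draw a uniform bit $y$. Given $y$, draw the following independently.

- A string $(x_1,\dots,x_N)$, uniform among the bit strings that agree with $y$ in exactly $\lceil pN\rceil$ places.
- For each $b\in B$, a string $h_b$ of $b$ independent bits. Its first bit differs from $y$ with probability $\varepsilon_b$, and its other bits are uniform.

Let $\mathcal X$ be the set of possible attribute vectors. The target $f$ is the majority of the $x_i$, which equals $y$. All probabilities are rational, so we can take a sample $S$ with exactly this distribution. The class $\mathcal H$ consists of the binary attributes $x_i$ and the $2^b$-way attributes $h_b$. Note that $I(T_{h_b})\le2\sqrt{\varepsilon_b}$.

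**Lemma 5.1** *Every such instance satisfies the $\gamma$-weak tree-growth hypothesis.*

**Proof:** A pure sample has weight zero, so take any sample containing both labels. Let $a_i$ and $a_i'$ be the fractions of its positive and of its negative examples that have $x_i=1$. The average of $a_i-a_i'$ over $i$ is $2\lceil pN\rceil/N-1$, so some $i$ has $a_i-a_i'\ge2p-1$. The weight of a set is twice the geometric mean of its positive and negative masses. Splitting on $x_i$ therefore multiplies the weight by
$$\sqrt{a_ia_i'}+\sqrt{(1-a_i')(1-a_i)}\ \le\ \sqrt{1-(a_i-a_i')^2}\ \le\ 1-\gamma,$$
where the first step is the Cauchy–Schwarz inequality. $\square$

If a node repeats an attribute of one of its ancestors, all of its examples go to one child, and we can replace the node by that child's subtree. This increases neither $I(T;s)$ nor $\hat\epsilon(T;s)$. In proving lower bounds we therefore assume that no path repeats an attribute.

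Each lower bound will specify a depth $D$ and a tolerance $0<\zeta\le1/2$. As $N\to\infty$, any $D$ of the $x_i$ converge in distribution, given $y$, to independent bits that equal $y$ with probability $p$. We take $N$ so large that every assignment to at most $D$ of them has at least $1-\zeta$ times its limiting conditional probability.

Call a node *plain* if all of its proper ancestors are labeled by binary attributes. For a plain node $v$, let $z(v)$ be the number of ones minus the number of zeros on the path to $v$. If $v$ has depth $d\le D$, its positive and negative masses are at least $\frac{1-\zeta}2\,2^{-(1+\beta)d}\kappa^{\pm z(v)}$, because $\sqrt{p(1-p)}=2^{-(1+\beta)}$. Hence
$$w(v)\ge(1-\zeta)\,2^{-(1+\beta)d},\qquad m(v)\ge\tfrac14\,\kappa^{-|z(v)|}\,2^{-(1+\beta)d}.\tag{2}$$

The *random path* of $T$ starts at the root and moves to a uniformly chosen child until it reaches a leaf. It is not the path of a random example. While it is at plain nodes, $z$ performs a simple symmetric random walk.

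Let $\operatorname{len}(v)$ be the sum of $\log|R_h|$ over the labels $h$ of the proper ancestors of $v$. This is at least the depth of $v$, with equality when $v$ is plain. The random path visits $v$ with probability $2^{-\operatorname{len}(v)}$. It passes through exactly one leaf $v_P$ of any pruning $P$, so
$$\Pr[\operatorname{len}(v_P)>t]\le|P|\,2^{-t}.\tag{3}$$

The next lemma is the limit on waiting nodes mentioned in the introduction.

**Lemma 5.2** *Let $V$ be a set of plain nodes of depth $d$, all labeled $h_b$, and let $\mu=|V|2^{-d}$ be the probability that the random path visits $V$. Suppose that $T$ is $(C,\theta)$-safe and that $w(v)\ge2^{-(1+\beta)d}/M$ for all $v\in V$. Then*
$$(\mu/2)^{1+\theta\beta}\le CM\,2^{-\beta\,(b-(1-\theta)(d+b))}.$$
*The same holds with "error-safe" in place of "safe" and $m$ in place of $w$.*

**Proof:** We may assume $n=|V|\ge1$. Put $s=(n/2)2^b$. In a pruning with at most $s$ leaves, at most $n/2$ members of $V$ are internal nodes, since each of those has at least $2^b$ leaves below it. Every other member of $V$ lies at or below a leaf of the pruning. These members hold disjoint sets of examples, so the index of the pruning is at least their total weight. Therefore
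$$\frac n2\cdot\frac{2^{-(1+\beta)d}}M\ \le\ I(T;s)\ \le\ C\Big(\frac n2\,2^b\Big)^{-\theta\beta}.$$
Substituting $n=\mu2^d$ gives the claim. The proof for the error mass is identical. $\square$

Lemma 5.2 will force most paths to postpone their first wide branch. We combine it with the standard recurrence for online bidding, started with a handicap. Put $u=1/(1-\theta)$, and observe that $c(\theta)$ is the minimum of $r^2/(r-1)$ over all $r>1$ with $r\ge u$.

**Lemma 5.3** *Let $1<c'<c(\theta)$. There are constants $u'\in(0,u)$ and $n_0$ with the following property. If positive numbers $b_1,\dots,b_n$ and $L_1,\dots,L_n$ satisfy*
$$L_1\ge u'b_1,\qquad L_i+b_{i+1}\le L_{i+1}\le c'b_i\quad(1\le i<n),$$
*then $n\le n_0$.*

**Proof:** The quadratic $Q(r)=r^2-c'(r-1)$ is positive on $[u,\infty)$. So there are $u'\in(0,u)$ and $\eta>0$ such that $Q\ge\eta$ on $[u',\infty)$. Let $r_i=L_i/b_i$. For $i<n$ we have $r_i<c'$ and
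$$\frac1{r_{i+1}}\le1-\frac{L_i}{L_{i+1}}\le1-\frac{r_i}{c'}.$$
Thus $r_{i+1}-r_i\ge Q(r_i)/(c'-r_i)$. Since $r_1\ge u'$, induction shows that every increment is at least $\eta/c'$. If $n\ge2$ then $r_{n-1}<c'$, so $n\le2+c'^2/\eta$. $\square$

**Proof of Theorem 4.1(b):** Fix $c'$ with $c<c'<c(\theta)$, take $u'$ and $n_0$ from Lemma 5.3, and fix an integer $\Lambda>c'^{\,n_0}$. For a large integer $\lambda$, set
$$B=\{\lambda,\lambda+1,\dots,\Lambda\lambda\},\qquad D=\lceil c'\Lambda\lambda\rceil,\qquad\zeta=1/2.$$
Choose positive rationals $\varepsilon_b$, in increasing order of $b$, so that
$$2C\sqrt{\varepsilon_b}<\tfrac14(1-p)^D\prod_{b'\in B,\ b'<b}\varepsilon_{b'}2^{-b'}.\tag{4}$$
Suppose that $\operatorname{len}(v)\le D$ and that no proper ancestor of $v$ is labeled $h_{b'}$ with $b'\ge b$. Then each label has mass at $v$ at least the right side of (4), and so
$$m(v)>C\,I(T_{h_b}).\tag{5}$$

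Assume for a contradiction that $T$ is $(C,\theta)$-error-safe and that, for every $b\in B$, it has a pruning $P_b$ with $|P_b|\le C2^{cb}$ and $\hat\epsilon(P_b)\le C\,I(T_{h_b})$. Let $v_b$ be the leaf of $P_b$ on the random path. We claim that the following both hold with probability tending to one as $\lambda\to\infty$, uniformly in $T$.

(i) For every $b\in B$, $\operatorname{len}(v_b)\le c'(b-1)$.

(ii) If the path visits a plain node of depth $d\le D$ labeled $h_b$, then $d+b\ge u'b$.

By (3), event (i) fails with probability at most $\sum_{b\ge\lambda}C2^{cb-c'(b-1)}$, which tends to zero.

For (ii), put $Z=\lambda^{2/3}$. By Hoeffding's inequality, the path visits a plain node of depth at most $D$ with $|z|>Z$ with probability at most $2De^{-Z^2/(2D)}$, which tends to zero. Now fix $d\le D$ and $b\in B$ with $d+b<u'b$. Then
$$b-(1-\theta)(d+b)>(1-u'/u)\lambda.$$
By (2), Lemma 5.2 applies to the plain nodes of depth $d$ with label $h_b$ and $|z|\le Z$, with $M=4\kappa^Z=2^{o(\lambda)}$. It shows that they are visited with probability $2^{-\Omega(\lambda)}$. There are $O(\lambda^2)$ pairs $(d,b)$, so the claim follows.

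Fix a path satisfying (i) and (ii). We have $\operatorname{len}(v_b)\le D$ and $m(v_b)\le\hat\epsilon(P_b)$. By (5), each $v_b$ must have a proper ancestor labeled $h_{b'}$ with $b'\ge b$.

Call a node of the path a *record* if it is labeled $h_b$ and no earlier node is labeled $h_{b'}$ with $b'\ge b$. Let the records have subscripts $b_1<\dots<b_n$, so that $b_n=\Lambda\lambda$. Let $L_i$ be the value of $\operatorname{len}$ at the node that follows the $i$th record on the path. Clearly $L_{i+1}\ge L_i+b_{i+1}$.

The first record is a proper ancestor of $v_\lambda$, and record $i+1$ is a proper ancestor of $v_{b_i+1}$. So (i) gives $L_1\le c'\lambda$ and $L_{i+1}\le c'b_i$. The first record is plain and has depth at most $D$, so (ii) gives $L_1\ge u'b_1$. Lemma 5.3 now yields $n\le n_0$. But $b_1\le L_1\le c'\lambda$ and $b_{i+1}\le L_{i+1}\le c'b_i$. Hence $b_n\le c'^{\,n_0}\lambda<\Lambda\lambda$, a contradiction. $\square$

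## 6 Proof of Theorem 4.2

We prove the lower bound first, since it shows what the upper bound has to do.

**Proof of Theorem 4.2(b):** Let $k=2^b$, and use the instance of Section 5 with $B=\{b\}$ and $\varepsilon_b=0$. Choose $\zeta\in(0,1/2)$ with $(1-\zeta)(1-2\zeta)^{1+\beta}\ge1-\xi$, and put $D=\lfloor\zeta k^\nu/(4C)\rfloor$.

*Property 1.* The root has index 1 and $I(T_{h_b})=0$. For the stated target sizes $h_b$ is acceptable at the root, and its score in the rule of [7] is $\gamma/(1-e(k))>\gamma$. The score of each $x_i$ tends to $\gamma$ as $N\to\infty$. So $h_b$ is selected if $N$ is large enough.

*Property 2.* Apply Lemma 5.2 with $\theta=1$ and $M=2$. At each depth $d<D$, the random path visits a plain node labeled $h_b$ with probability at most $4Ck^{-\nu}$. The total over these depths is at most $\zeta$.

Let $P$ be a pruning with $|P|\le s\le\zeta2^D$. By (3), $\operatorname{len}(v_P)>D$ with probability at most $\zeta$. So with probability at least $1-2\zeta$, the leaf $v_P$ is plain and has depth at most $D$. Let $d_1,\dots,d_n$ be the depths of the leaves of $P$ of this kind. Then $n\le s$ and $\sum_i2^{-d_i}\ge1-2\zeta$. By (2) and convexity,
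$$I(P)\ge(1-\zeta)\sum_i\big(2^{-d_i}\big)^{1+\beta}\ge(1-\zeta)(1-2\zeta)^{1+\beta}n^{-\beta}\ge(1-\xi)s^{-\beta}.$$
Finally, $\zeta2^D\ge2^{c_0k^\nu}$ if $c_0$ is small and $k$ is large.

*Property 3.* Put $Z=\lfloor\beta b/(2\log\kappa)\rfloor$, so that $\kappa^Z\le k^{\beta/2}$. Put $D'=\lfloor c_1b^3\rfloor$ for a small constant $c_1>0$. For large $k$ we have $D'\le D$. Apply the error version of Lemma 5.2 with $M=4k^{\beta/2}$. At each depth $d<D'$, the path visits a plain node with label $h_b$ and $|z|<Z$ with probability at most $8Ck^{-\nu/2}$.

Continue the walk $z_0,z_1,\dots$ with independent steps after the last plain node of the path. Let $E_d$ be the event that $|z_i|<Z$ for all $i\le d$, and put $\omega=\pi/(2Z)$. The function $\cos\omega z$ vanishes at $\pm Z$, and its average over $z\pm1$ is $\cos\omega\cdot\cos\omega z$. By induction, $\mathbb E[\mathbf 1_{E_d}\cos\omega z_d]=(\cos\omega)^d$. Since $Z=\Theta(b)$, for small $c_1$ and large $k$ we get
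$$\Pr[E_{D'}]\ge(\cos\omega)^{D'}\ge e^{-\omega^2D'}\ge k^{-\nu/4}.$$
The first node labeled $h_b$ on a path is plain. So the path meets no such node at a depth less than $D'$ with probability at least $k^{-\nu/4}-8CD'k^{-\nu/2}$, which exceeds $1/k$ for large $k$.

Let $P$ be a pruning with no training error. By (2), none of its leaves is a plain node of depth at most $D'$. On the event just described we therefore have $\operatorname{len}(v_P)>D'$. Now (3) gives $|P|\ge2^{D'}/k$, which exceeds $2^{c_0b^3}$ if $c_0<c_1$ and $k$ is large. $\square$

The proof shows that a safe tree can start a $k$-way branch on only an $O(k^{-\nu})$ fraction of its paths at each level. For part (a) we spread the grafting of a $k$-leaf tree over about $k^\nu$ levels. On a general sample the leaves have unequal weights, so levels have to be defined by weight rather than by depth.

From now on $I$ is any index function for which the $\gamma$-weak tree-growth hypothesis holds. The *potential* of a node is $\phi(v)=w(v)^{1/(1+\beta)}$. For a set $G$ of leaves let $\Phi(G)=\sum_{v\in G}\phi(v)$. If the best binary split of $v$ has children $v_0$ and $v_1$, then $w(v_0)+w(v_1)\le2^{-\beta}w(v)$. Since $w^{1/(1+\beta)}$ is concave and increasing in $w$,
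$$\phi(v_0)+\phi(v_1)\le\phi(v),\qquad\max\big(\phi(v_0),\phi(v_1)\big)\le2^{-\nu}\phi(v).\tag{6}$$

To *refine $G$ to level $t$* is to apply best binary splits to those leaves at or below $G$ whose potential exceeds $2^{-t}$, until there are none. By (6) this process ends. We break ties between splits in a fixed way, so the refinement to one level is a pruning of the refinement to any higher level. Put $K=1/(1-2^{-\nu})$, and note that $K>2$.

**Lemma 6.1** *Refining $G$ to level $t$ gives at most $|G|+K2^t\Phi(G)$ leaves. Their total potential is at most $\Phi(G)$ and their total weight is at most $2^{-\beta t}\Phi(G)$.*

**Proof:** The bound on the potential follows from (6). Each resulting leaf has $w=\phi^{1+\beta}\le2^{-\beta t}\phi$, which gives the bound on the weight.

For the size, we show by induction from the bottom that a node with $x=2^t\phi(v)>1$ gives rise to at most $Kx-1$ splits. If neither child is split, the count is $1\le Kx-1$. If one child is split, the count is at most $K2^{-\nu}x=Kx-x$. If both are split, it is at most $1+Kx-2$. Each split adds one leaf. $\square$

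Say that a tree is *at level $L$* if it has at most $2K2^L$ leaves, each of potential at most $2^{-L}$, and their total potential is at most 1. Such a tree has index at most $2^{-\beta L}$. A single leaf is at level 0. By Lemma 6.1, refining a tree at level $L$ to an integer level $t>L$ gives a tree at level $t$.

The procedure for part (a) is as follows.

$T\leftarrow$ a single leaf; $\ L\leftarrow0$; $\ k\leftarrow1$
**WHILE** $I(T)>0$ **DO**
$\qquad J\leftarrow\lceil k^\nu\rceil$; $\ L'\leftarrow L+J+\log k+2$; $\ \sigma\leftarrow(2K2^{L'})^{-(1+\beta)}$
$\qquad$**IF** $I(A_k)>\sigma$ **THEN** refine all leaves to level $L'$
$\qquad$**ELSE**
$\qquad\qquad$deal the leaves cyclically, by decreasing potential, into groups $G_1,\dots,G_J$
$\qquad\qquad$refine each $G_i$ to level $L+i$
$\qquad\qquad$graft $A_k$ onto $T$
$\qquad L\leftarrow L'$; $\ k\leftarrow2k$
**END-WHILE**

**Lemma 6.2** *An iteration that starts with a tree at level $L$ ends with a tree at level $L'$. For every integer $t$ with $L<t\le L'$, the new tree has a pruning with at most $12K2^t$ leaves and index at most $(3+2/\gamma)2^{-\beta t}$.*

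**Proof:** If $I(A_k)>\sigma$, the refinements to levels $t$ and $L'$ have the required properties. So suppose that the iteration grafts.

Every iteration increases $L$ by at least one, so $J\le k\le2^L$. Each member of a group, other than the first, has potential at most the average over the $J$ leaves dealt just before it. For a fixed group these blocks of $J$ leaves are disjoint. Hence
$$\Phi(G_i)\le2^{-L}+1/J\le2/J,\qquad|G_i|\le2K2^L/J+1\le3K2^L/J.$$
By Lemma 6.1, for every integer $t'>L$, the refinement of $G_i$ to level $t'$ has
$$\text{at most }4K2^{t'}/J\text{ leaves and weight at most }(2/J)\,2^{-\beta t'}.\tag{7}$$

After the graft the number of leaves is at most
$$\sum_{i=1}^J4Kk\,2^{L+i}/J\le8Kk\,2^{L+J}=2K2^{L'}.$$
The index is at most $I(A_k)\le\sigma$, so every leaf has potential at most $1/(2K2^{L'})$. The new tree is therefore at level $L'$.

Now fix $t$. We prune the part of the tree below $G_i$ in one of three ways.

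*Case 1: $L+i\ge t$.* Keep the refinement of $G_i$ to level $t$. By (7), all groups in this case together have weight at most $2\cdot2^{-\beta t}$.

*Case 2: $L+i<t$ and $k2^{L+i}\le J2^t$.* Keep everything, including the copies of $A_k$. The group has at most $4Kk2^{L+i}/J$ leaves. These bounds form a geometric series with ratio 2 and largest term at most $4K2^t$, so the groups in this case have at most $8K2^t$ leaves in all. These are leaves of the new tree, so their total weight is at most $\sigma\le2^{-\beta t}$.

*Case 3: $L+i<t$ and $k2^{L+i}>J2^t$.* Keep the refinement to level $L+i$ and remove the copies of $A_k$. These are the groups that wait. For them $2^{-\beta(L+i)}<(k/J)^\beta2^{-\beta t}$. Their weight bounds in (7) form a geometric series with ratio $1-\gamma$. Since $J^{1+\beta}\ge k^\beta$, the sum is at most
$$\frac2{\gamma J}\Big(\frac kJ\Big)^\beta2^{-\beta t}\le\frac2\gamma\,2^{-\beta t}.$$

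By (7), Cases 1 and 3 together contribute at most $4K2^t$ leaves. Adding the three cases gives the lemma. $\square$

**Proof of Theorem 4.2(a):** A tree at level $L$ has index at most $2^{-\beta L}$, and a nonzero index is at least $1/|S|$, so the procedure stops. Let $T$ be its output. For every integer $t\ge0$,
$$I(T;12K2^t)\le(3+2/\gamma)\,2^{-\beta t}.$$
This is trivial for $t=0$, and it follows from Lemma 6.2 up to the last level reached. Beyond that level, $T$ itself is small enough and has index zero. Taking the largest $t$ with $12K2^t\le s$, or the root alone if $s<12K$, shows that $T$ is $(C_1,1)$-safe with $C_1=(3+2/\gamma)(24K)^\beta$.

Given $s$, let $k$ be the power of two with $s\le k<2s$. The iteration for this $k$ has
$$L'=\sum_{j=0}^{\log k}\big(\lceil2^{j\nu}\rceil+j+2\big)=O(s^\nu),$$
where the constant depends only on $\gamma$. If this iteration grafts, or if the procedure stops before reaching it, then
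$$I(T;2K2^{L'})\le I(A_k)\le I(A_s).$$
Otherwise $I(A_s)\ge I(A_k)>\sigma$, and safety gives
$$I\big(T;(C_1/\sigma)^{1/\beta}\big)\le\sigma<I(A_s).$$
Both sizes are $2^{O(L')}$, again with constants depending only on $\gamma$. A sufficiently large $C_\gamma\ge C_1$ completes the proof. $\square$
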